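\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{openquestion}[theorem]{Open Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sos}[1]{\|#1\|_{\mathrm{sos}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Csep}{C_{\mathrm{sep}}}

\title{Short Proofs for Agnostic Clustering via Relaxed Tensor Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

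\begin{document}
\maketitle

\begin{abstract}
Kothari and Steinhardt proved that the moments of Poincar\'e distributions have dimension-free sum-of-squares certificates, and that separated clusters with such certificates can be recovered in the presence of outliers. We give short proofs of both theorems.

The certificate comes from applying the Poincar\'e inequality to $\ip{x,v}^t$ and then using Cauchy--Schwarz. For the $2t$th moment of a $\sigma$-Poincar\'e distribution this gives the explicit bound $t\sigma$. For clustering, we solve one semidefinite program that assigns weights to pairs of points, and replace each point by the weighted average of its partners. One application of Cauchy--Schwarz shows that these averages locate the cluster means, and a contraction then gives the full accuracy. The analysis uses no pseudo-distributions and no duality.

We also correct the original finite-sample statement, which is false for very small failure probabilities, and determine the missing term.
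\end{abstract}

\section{Introduction}

Higher moments make it possible to cluster data that second moments cannot resolve, provided that the moment bounds can be verified efficiently. Fix an integer $t\ge1$ and write $|\cdot|$ for the Euclidean norm. The \emph{sum-of-squares norm} $\sos{Y}$ of a random vector $Y\in\R^d$ is the least $B\ge 0$ for which
\begin{equation}\label{eq:def}
B^{2t}|v|^{2t}-\E\ip{Y,v}^{2t}\quad\text{is a sum of squares of polynomials in } v .
\end{equation}
It is a semidefinite relaxation of the $2t$th root of the injective norm of $\E\, Y^{\otimes 2t}$. A random vector $X$ is \emph{$\sigma$-Poincar\'e} if every differentiable $f:\R^d\to\R$ satisfies
\begin{equation}\label{eq:poincare}
\Var f(X)\le\sigma^2\,\E|\nabla f(X)|^2 .
\end{equation}

The paper of Kothari and Steinhardt \cite{KS17} (see also \cite{KSS18}) has two main theorems. The first bounds the sum-of-squares norm of a centered Poincar\'e distribution independently of $d$. The second recovers the means of separated clusters of small sum-of-squares norm, despite outliers. Together they learn balanced mixtures of $k$ Poincar\'e distributions at separation $k^\gamma$, in polynomial time for each fixed $\gamma>0$. Related results were obtained at the same time in \cite{HL18,DKS18}.

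Both theorems have since been revisited. Certificates are now known for subgaussian distributions, through majorizing measures \cite{DHPT24}, and for log-concave distributions, through stochastic localization \cite{Sto26}. Neither class contains the Poincar\'e class. For the latter, the recent account in \cite[Section 1.4]{Sto26} still follows the original route through specially constructed polynomials. On the algorithmic side, one line of work encodes an identifiability argument inside the sum-of-squares proof system \cite{HL18,RY20,ST21}. The simplest alternative we know is the list-decoding method of Diakonikolas, Kane, Karmalkar, Pensia and Pittas \cite{DKKPP22}. It filters pairwise differences, and then rounds the surviving graph using common neighborhoods, a random vertex and a densification procedure. This suggests the question:

\begin{center}
\emph{Do the two theorems follow directly from elementary moment inequalities?}
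\end{center}

We show that they do. The only probabilistic results we quote are Lipschitz concentration and the matrix Chernoff bound, which take us from a distribution to a sample.

\subsection{Main Results and Applications}

Given points $x_1,\dots,x_n$ and $I\subseteq[n]$, let $X_I$ denote $x_i$ for a uniformly random $i\in I$.

\begin{theorem}\label{thm:cert}
Let $X\in\R^d$ be $\sigma$-Poincar\'e with mean $\mu$. Then $\sos{X-\mu}\le t\sigma$. If $x_1,\dots,x_n$ are independent copies of $X$ and $n\ge d^t\log d$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:sample}
\sos{X_{[n]}-\mu}\le\sigma\Big(7t+\frac{\log(3/\delta)}{n^{1/2t}}\Big).
\end{equation}
\end{theorem}

Theorem 1.1 of \cite{KS17} asserts a bound $C_t\sigma$ whenever $n\ge(2d\log(dt/\delta))^t$. That hypothesis implies $n\ge d^t\log d$ and $n^{-1/2t}\log(1/\delta)\le\sqrt{\log(1/\delta)/(2d)}$. We thus obtain the assertion with $C_t=9t$ for all $\delta\ge e^{-d}$. For unrestricted $\delta$ the assertion is false, because the last term of \eqref{eq:sample} is necessary (Remark~\ref{rem:delta}). Theorem~\ref{thm:cert} yields it in every range of parameters in which it is true.

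\paragraph{Clustering with outliers.} The second result is Theorem 1.2 of \cite{KS17} with explicit constants.

\begin{theorem}\label{thm:cluster}
Let $x_1,\dots,x_n\in\R^d$, and suppose $[n]$ is partitioned into clusters $I_1,\dots,I_k$ and $\epsilon n$ outliers. Let $\mu_a$ be the mean of cluster $a$. Assume that $\epsilon\le\alpha/8$, that $\Csep\ge2000$, and that for all $a$ and all $b\ne a$,
\[
|I_a|\ge\alpha n,\qquad \sos{X_{I_a}-\mu_a}\le B,\qquad |\mu_a-\mu_b|\ge\Delta:=\Csep B\alpha^{-1/t}.
\]
Then Algorithm~\ref{alg} runs in time $(nd)^{O(t)}$ and returns $k$ points which, suitably ordered, satisfy
\[
|\hat\mu_a-\mu_a|\le 13B\Big(\frac{\epsilon}{\alpha}+\Big(\frac{6}{\Csep}\Big)^{2t}\Big)^{1-1/2t}\qquad(a=1,\dots,k).
\]
\end{theorem}

This is the bound $O(B(\epsilon/\alpha+\Csep^{-2t})^{1-1/2t})$ of \cite{KS17}, in which the constant multiplying $\Csep^{-2t}$ is necessarily exponential in $t$ (Remark~\ref{rem:const}). Like the original algorithm, ours is given $t,B,\alpha,\epsilon$ and $\Csep$. It needs neither $k$ nor a bound on $|\mu_a|$.

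\paragraph{Applications.} The case $k=1$ is robust mean estimation with error $O(B\epsilon^{1-1/2t})$ for $\epsilon\le 1/9$. The list-decoding result \cite[Theorem 5.5]{KS17}, with the same list size $4/\alpha$ and error $O(B\alpha^{-1/t})$, appears along the way as Proposition~\ref{prop:list}.

\subsection{Proof Sketch and Technical Contributions}

\subsubsection{Sketch of Theorem~\ref{thm:cert}}

The proof in \cite{KS17} constructs a polynomial with leading term $x^{\otimes t}$ whose lower derivatives all have mean zero. It verifies this property by a combinatorial cancellation, applies a higher-order Poincar\'e inequality, and removes the lower-order terms with a family of sum-of-squares H\"older inequalities.

We dispense with all four steps. Inequality \eqref{eq:poincare} is quadratic in $f$, so it is automatically a sum of squares in the coefficients of $f$. For $f=\ip{x,v}^t$, its right side is a multiple of $|v|^2$ times the moment of order $2t-2$. This sets up an induction on $t$. The numerical recursion is a classical way to derive moment bounds from a Poincar\'e inequality (compare \cite{AS94}), and the case $t=2$ of the certificate is in \cite{KS17}. Our observation is that the recursion is itself a certificate in every degree.

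For samples, we apply the matrix Chernoff bound relative to the population moment matrix, so its large eigenvalues do no harm. The dependence on $\delta$ follows because the empirical sum-of-squares norm is a seminorm of the data, and hence Lipschitz. A dual form of this seminorm property is used in \cite{DHPT24}.

\subsubsection{Sketch of Theorem~\ref{thm:cluster}}

The algorithm in \cite{KS17} solves a saddle-point problem over $n+1$ pseudo-distributions inside an outlier-removal loop. Its error depends on the norm of the unknown mean, so this loop is placed inside a second, re-clustering loop.

We replace both loops by one translation-invariant program. Each point $x_i$ spreads a unit of weight over at least $\alpha n$ partners, so that the weighted differences $x_i-x_j$ have bounded moments. The partners of a cluster then have bounded moments around its mean $\mu$ in each \emph{fixed} direction. Let $y_i$ be the average of the partners of $x_i$. The difficulty is that the direction of $y_i-\mu$ depends on $i$. But each point uses $\alpha n$ partners out of only $n$, so this dependence costs at most a factor $1/\alpha$. This is Lemma~\ref{lem:average}, our main contribution to this part. A greedy choice among the $y_i$ gives rough centers, which we then improve within their Voronoi cells.

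Several ingredients come from earlier work. Bounding the moments of pairwise differences is the idea of \cite{DKKPP22}; Lemma~\ref{lem:average} replaces their graph rounding. Stochastic matrices with entries of order $1/(\alpha n)$ are used for second moments in \cite{SCV18}. Multiplying the data by a semidefinite solution and then selecting centers greedily appears in \cite{MVW17}. The change of measure in Lemma~\ref{lem:average} is of the kind used to bound selection bias in \cite{JHW17}. The last stage adapts the iteratively reweighted mean of Dalalyan and Minasyan \cite{DM22} to higher moments, using the resilience argument of \cite{SCV18}.

\subsection{Open Problems}

Our list-decoding error is that of \cite{KS17}, whereas the optimal order is $B\alpha^{-1/2t}$ \cite{DKS18}.

\begin{openquestion}
Can a relaxation on pairs, rounded by averaging, achieve error $O(B\alpha^{-1/2t})$?
\end{openquestion}

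\section{Preliminaries}

Standard results quoted without proof are labeled as Facts. A \emph{form} is a homogeneous polynomial. For forms $f,g$ in $v$ of the same degree, $f\preceq g$ means that $g-f$ is a sum of squares.

\begin{fact}[see \cite{BPT13}]\label{fact:sos}
The sums of squares of a given degree form a closed convex cone, and so are closed under expectations. They are also closed under products. Every nonnegative quadratic form, and every nonnegative form in two variables, is a sum of squares.
\end{fact}

\begin{lemma}\label{lem:norm}
On random vectors with $2t$ finite moments, $\sos{\cdot}$ is a seminorm, and $\sos{Y}^{2t}\le\E|Y|^{2t}$.
\end{lemma}

\begin{proof}
Homogeneity is clear. Take $B_1>\sos{Y}$, $B_2>\sos{Z}$ and $\theta=B_1/(B_1+B_2)$. The form $\theta^{1-2t}a^{2t}+(1-\theta)^{1-2t}b^{2t}-(a+b)^{2t}$ is nonnegative by convexity, hence a sum of squares. Substituting $a=\ip{Y,v}$, $b=\ip{Z,v}$ and taking expectations gives $\sos{Y+Z}\le B_1+B_2$. For the last claim, apply $\ip{Y,v}^2\preceq|Y|^2|v|^2$ to each of the $t$ factors of $\ip{Y,v}^{2t}$.
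\end{proof}

\paragraph{Certificates on the sphere.} The definition in \cite{KS17} asks only that the form in \eqref{eq:def} agree on the unit sphere with some $\sum_l q_l^2$, where $\deg q_l\le t$. This is well known to be equivalent. Indeed, after averaging over $\pm v$ we may assume that each $q_l$ is even or odd. Multiplying its monomials by powers of $|v|^2$ makes it a form of degree $t$ or $t-1$; in the second case, multiply $q_l^2$ by $|v|^2$. Finally, forms of degree $2t$ that agree on the sphere are equal.

\paragraph{Computation.} A form of degree $2t$ is a sum of squares exactly when it equals $\ip{v^{\otimes t},Qv^{\otimes t}}$ for a positive semidefinite $Q$. The programs below are therefore semidefinite programs of size $(nd)^{O(t)}$. We need only approximate optima, to the stated accuracy, and we suppress the polynomial dependence of running times on bit lengths.

\section{Poincar\'e Distributions and Concentration}

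We use two textbook inequalities.

\begin{fact}[{\cite{BL97}, \cite[Sections 4.3--4.4]{BGL14}}]\label{fact:conc}
If $X$ is $\sigma$-Poincar\'e and $f$ is $L$-Lipschitz, then
$\mathbb{P}[f(X)>\E f(X)+\sigma Lu]\le3e^{-u}$ for all $u\ge0$. In particular, all moments of $X$ are finite. A tuple of independent $\sigma$-Poincar\'e vectors is $\sigma$-Poincar\'e.
\end{fact}

\begin{fact}[{Matrix Chernoff, \cite[Theorem 5.1.1]{Tro15}}]\label{fact:chernoff}
If $T_1,\dots,T_n$ are independent positive semidefinite $D\times D$ matrices with $\|T_i\|_\op\le L$, then
$\E\|\sum_iT_i\|_\op\le(e-1)\|\sum_i\E T_i\|_\op+L\log D$.
\end{fact}

\section{Certifying Moments of Poincar\'e Distributions}

In this section we prove Theorem~\ref{thm:cert}. By translating and scaling, assume $\mu=0$ and $\sigma=1$.

\subsection{The Certificate}

Put $m_s=\E\ip{X,v}^s$, a form of degree $s$ in $v$. For a tensor $A$ of order $s\ge1$, let $f_A(x)=\ip{A,x^{\otimes s}}$. By \eqref{eq:poincare}, the quadratic form $A\mapsto\E|\nabla f_A(X)|^2-\Var f_A(X)$ is nonnegative, so it is a sum of squares. Substituting $A=v^{\otimes s}$, for which $\nabla f_A(x)=s\ip{x,v}^{s-1}v$, gives
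\begin{equation}\label{eq:step1}
m_{2s}-m_s^2\preceq s^2|v|^2\,m_{2s-2}.
\end{equation}
For $s=1$ this says $m_2\preceq|v|^2$. Next, let $a=\ip{X,v}$ and $b=\ip{X',v}$, where $X'$ is an independent copy of $X$. Then
\begin{equation}\label{eq:step2}
m_2\,m_{2s-2}-m_s^2=\tfrac12\,\E\,(ab^{s-1}-ba^{s-1})^2\succeq0 .
\end{equation}
Together these give
\[
m_{2s}\preceq(s^2+1)\,|v|^2\,m_{2s-2}.
\]
For $s\ge2$ we have $(s^2+1)(s-1)^2\le s^4$, and hence $(s^2+1)(s-1)^{2s-2}\le s^{2s}$. Induction yields $m_{2t}\preceq t^{2t}|v|^{2t}$, that is, $\sos{X}\le t$. \qed

\subsection{Finite Samples}

For $x=(x_1,\dots,x_n)\in\R^{nd}$, let $F(x)=\sos{X_{[n]}}$. By Lemma~\ref{lem:norm}, $F$ is a seminorm and
\begin{equation}\label{eq:lip}
F(x)\le\Big(\frac1n\sum_i|x_i|^{2t}\Big)^{1/2t}\le n^{-1/2t}\Big(\sum_i|x_i|^2\Big)^{1/2}.
\end{equation}
So $F$ is $n^{-1/2t}$-Lipschitz. By Fact~\ref{fact:conc}, it suffices to show that $\E F(x)\le7t$. Let $Y=\min(1,\sqrt d/|X|)\,X$, and obtain $y_i$ from $x_i$ in the same way. We bound the two terms of $F(x)\le F(x-y)+F(y)$.

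Since $m_2\preceq|v|^2$, we have $\E|X|\le\sqrt d$. Fact~\ref{fact:conc} then gives $\mathbb{P}[|X-Y|>u]\le3e^{-u}$, so $\E|X-Y|^{2t}\le3\,(2t)!\le(4t)^{2t}$. By \eqref{eq:lip} and Jensen's inequality, $\E F(x-y)\le4t$.

For the second term, regard $z_i=y_i^{\otimes t}$ as a vector in $\R^{d^t}$, and set
\[
S=\mathrm{Id}+\E\,z_1z_1^\top,\qquad T_i=\tfrac1n\,S^{-1/2}z_iz_i^\top S^{-1/2},\qquad \lambda=\Big\|\sum_iT_i\Big\|_\op .
\]
Then $\|T_i\|_\op\le d^t/n$ and $\|\sum_i\E T_i\|_\op\le1$. As $n\ge d^t\log d$, Fact~\ref{fact:chernoff} gives $\E\lambda\le2+t$. The matrix $\lambda S-\frac1n\sum_iz_iz_i^\top$ is positive semidefinite. Evaluating its quadratic form at $v^{\otimes t}$ gives
\[
\frac1n\sum_i\ip{y_i,v}^{2t}\preceq\lambda\big(|v|^{2t}+\E\ip{Y,v}^{2t}\big)\preceq\lambda\big(|v|^{2t}+m_{2t}\big)\preceq2\lambda\,t^{2t}|v|^{2t},
\]
where the middle step holds because $Y$ is $X$ times a scalar in $[0,1]$. Hence $\E F(y)\le t(2t+4)^{1/2t}\le3t$. This completes the proof of Theorem~\ref{thm:cert}. \qed

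\begin{remark}\label{rem:delta}
Let $X$ have independent coordinates with density $\frac12e^{-|u|}$; this vector is $2$-Poincar\'e \cite{BL97}. Let $\delta<1/2$. With probability $2\delta$, the first coordinate of $x_1$ exceeds $\log\frac1{2\delta}$ in absolute value, and then $F(x)\ge n^{-1/2t}\log\frac1{2\delta}$. So a bound $C_t\sigma$ with confidence $1-\delta$ is possible only when $n^{-1/2t}\log(1/\delta)=O_t(1)$, and in that case \eqref{eq:sample} provides one. The condition fails for $n=\lceil(2d\log(dt/\delta))^t\rceil$ when $d,t$ are fixed and $\delta\to0$.
\end{remark}

\section{Robust Clustering}

We now prove Theorem~\ref{thm:cluster}. Call $I\subseteq[n]$ \emph{good with center $\mu$} if $|I|\ge\alpha n$ and $\sos{X_I-\mu}\le B$, where $B>0$. We use the parameters
\[
\rho=52B\alpha^{-1/t},\qquad \tau=(3/\Csep)^{2t},\qquad \eta=\epsilon/\alpha+2\tau .
\]
The radius $\rho$ is chosen so that
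\begin{equation}\label{eq:rho}
(13B/\rho)^{2t}\le\alpha^2/16 .
\end{equation}

\subsection{A Relaxation on Pairs}

The variables are a number $s\ge0$ and an $n\times n$ matrix $W$, with row sums $r_i=\sum_jW_{ij}$:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{minimize}\quad&s+\sum_i(1-r_i)\\
\text{subject to}\quad&r_i\le1\quad\text{and}\quad 0\le W_{ij}\le r_i/(\alpha n)\quad\text{for all }i,j,\\
&\sum_{i,j}W_{ij}\ip{x_i-x_j,v}^{2t}\preceq 8s\,(2B)^{2t}|v|^{2t}.
\end{aligned}
\end{equation}

\begin{algorithm}[ht]
\caption{Clustering by averaging}\label{alg}
\begin{algorithmic}[1]
\STATE Solve \eqref{eq:sdp} to additive error $1/8$. Let $H=\{i:r_i\ge1/2\}$. For $i\in H$, put $P_{ij}=W_{ij}/r_i$ and $y_i=\sum_jP_{ij}x_j$.
\STATE Call $y_i$ \emph{dense} if $|y_j-y_i|\le2\rho$ for at least $\alpha n/4$ indices $j\in H$. Greedily choose a maximal set $c_1,\dots,c_m$ of dense points with pairwise distances greater than $6\rho$.
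\STATE Partition $[n]$ into cells $V_1,\dots,V_m$ by assigning each $x_i$ to a nearest $c_a$.
\STATE For each $a$, start from $c=c_a$ and repeat $N=1+\lceil\log_{5/4}(156/\alpha)\rceil$ times: among probability vectors $w$ on $V_a$ with all $w_i\le(1+\eta)/|V_a|$, minimize $\sos{X_w-c}$ to additive error $B/20$, and replace $c$ by $\E X_w$. Here $X_w$ equals $x_i$ with probability $w_i$. Output the final $c$ as $\hat\mu_a$.
\end{algorithmic}
\end{algorithm}

The first lemma says that much of every good set survives Step 1, and that its partners have bounded moments.

\begin{lemma}\label{lem:partners}
If $I$ is good with center $\mu$, then $|I\cap H|\ge|I|/2$, and for every unit vector $v$,
\begin{equation}\label{eq:partners}
\sum_{i\in I\cap H}\sum_jP_{ij}\ip{x_j-\mu,v}^{2t}\le n(13B)^{2t}.
\end{equation}
\end{lemma}

\begin{proof}
The triangle inequality of Lemma~\ref{lem:norm}, applied to two independent copies of $X_I-\mu$, gives
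\[
\frac1{|I|}\sum_{i,j\in I}\ip{x_i-x_j,v}^{2t}\preceq|I|\,(2B)^{2t}|v|^{2t}.
\]
So our solution stays feasible if we replace each row $i\in I$ by the uniform distribution on $I$ and increase $s$ by $|I|/8$. This lowers the objective by at most $1/8$. Hence $\sum_{i\in I}(1-r_i)\le(|I|+1)/8\le|I|/4$, and so $|I\setminus H|\le|I|/2$.

Comparison with the zero solution gives $s\le2n$. Since $P_{ij}\le2W_{ij}$,
\[
\sum_{i\in I\cap H}\sum_jP_{ij}\ip{x_j-x_i,v}^{2t}\le32n(2B)^{2t}\le n(12B)^{2t}.
\]
The rows of $P$ sum to one, so also $\sum_{i\in I\cap H}\sum_jP_{ij}\ip{x_i-\mu,v}^{2t}\le nB^{2t}$. Minkowski's inequality now gives \eqref{eq:partners}.
\end{proof}

\subsection{Rounding by Averaging}

Averaging turns the directional bound \eqref{eq:partners} into a Euclidean one.

\begin{lemma}\label{lem:average}
If $I$ is good with center $\mu$, then $\sum_{i\in I\cap H}|y_i-\mu|^{2t}\le n(13B)^{2t}/\alpha$.
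\end{lemma}

\begin{proof}
Put $q_j=\sum_{i\in I\cap H}P_{ij}$, and restrict all sums over $j$ to $q_j>0$. Fix $i\in I\cap H$ and a unit vector $v$ with $\ip{y_i-\mu,v}=|y_i-\mu|$. By Jensen's inequality and Cauchy--Schwarz,
\[
|y_i-\mu|^{2t}\le\Big(\sum_jP_{ij}\,|\ip{x_j-\mu,v}|^t\Big)^2\le\Big(\sum_jq_j\ip{x_j-\mu,v}^{2t}\Big)\Big(\sum_j\frac{P_{ij}^2}{q_j}\Big).
\]
The first factor is at most $n(13B)^{2t}$ by \eqref{eq:partners}. Since $P_{ij}\le1/(\alpha n)$, the sum of the second factor over $i\in I\cap H$ is at most $\sum_j1/(\alpha n)\le1/\alpha$.
\end{proof}

This already gives list decoding, with no assumption on the remaining points.

\begin{proposition}\label{prop:list}
Step 2 returns $m\le4/\alpha$ points. If $I$ is good with center $\mu$, then one of them is within $7\rho$ of $\mu$.
\end{proposition}

\begin{proof}
The balls of radius $2\rho$ around the $c_a$ are disjoint, and each contains at least $\alpha n/4$ of the $y_j$. Thus $m\le4/\alpha$. By Lemma~\ref{lem:average} and \eqref{eq:rho}, at most $\alpha n/16$ indices $i\in I\cap H$ have $|y_i-\mu|>\rho$. As $|I\cap H|\ge\alpha n/2$, at least $\alpha n/4$ of the $y_i$ lie within $\rho$ of $\mu$. Each of these is dense, and so by maximality lies within $6\rho$ of some $c_a$.
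\end{proof}

\subsection{Well-Separated Clusters}

From now on we assume the hypotheses of Theorem~\ref{thm:cluster}. Each $I_a$ is then good with center $\mu_a$, and we have $k\le1/\alpha$ and $\Delta\ge36\rho$.

\begin{lemma}\label{lem:cells}
We have $m=k$ and, after reordering, for every $a$,
\[
|c_a-\mu_a|\le3\rho,\qquad|I_a\setminus V_a|\le\tau|I_a|,\qquad|V_a\setminus I_a|\le(\epsilon/\alpha+\tau)|I_a| .
\]
\end{lemma}

\begin{proof}
Let $c$ be a dense point. At least $\alpha n/4$ indices $i\in H$ have $|y_i-c|\le2\rho$, and at most $\alpha n/8$ of them are outliers. So some cluster $I_a$ contains at least $\alpha^2n/8$ of them. Suppose $|c-\mu_a|>3\rho$, and let $v$ be the unit vector along $c-\mu_a$. For each of these indices, Jensen's inequality gives
\[
\sum_jP_{ij}\ip{x_j-\mu_a,v}^{2t}\ge\ip{y_i-\mu_a,v}^{2t}\ge\rho^{2t}.
\]
Then \eqref{eq:partners} yields $\alpha^2\rho^{2t}/8\le(13B)^{2t}$, contradicting \eqref{eq:rho}.

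Thus every chosen center is within $3\rho$ of some mean. No two centers share a mean, because they are more than $6\rho$ apart. No mean is missed, by Proposition~\ref{prop:list} and $\Delta>10\rho$. This proves $m=k$ and the first inequality.

Now let $b\ne a$, and let $v$ be the unit vector along $c_b-c_a$. Every $i\in V_b$ satisfies
\[
\ip{x_i-\mu_a,v}\ge\tfrac12|c_b-c_a|-3\rho\ge\Delta/2-6\rho\ge\Delta/3 .
\]
By Markov's inequality, $|I_a\cap V_b|\le(3B/\Delta)^{2t}|I_a|=\alpha^2\tau|I_a|$. Summing over $b\neq a$ gives the second inequality. Summing over $a\ne b$ gives $|V_b\setminus I_b|\le\epsilon n+\alpha^2\tau n$, which implies the third.
\end{proof}

\subsection{Proving Theorem~\ref{thm:cluster} via Contraction}

Fix a cluster and drop the index $a$. Let $G=I\cap V$. By Lemma~\ref{lem:cells}, $|G|\ge(1-\tau)|I|$ and
\[
|V\setminus G|\le\frac{\epsilon/\alpha+\tau}{1-\tau}\,|G|\le\eta|G| .
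\]
So the uniform distribution on $G$ is feasible in Step 4. Consider an iteration with current center $c$ and error $R=|c-\mu|$. Lemma~\ref{lem:norm} gives $\sos{X_I-c}\le B+R$. Discarding points only removes squares, so $\sos{X_G-c}\le(1-\tau)^{-1/2t}(B+R)$. Since $\tau<10^{-5}$, the computed weights satisfy $\sos{X_w-c}\le1.1(B+R)$.

Let $u$ be the uniform distribution on $I$. On $V$, both $w_i$ and $u_i$ are at most $(1+\eta)/|V|$. Outside $V$, the vector $w$ vanishes and $u$ has mass at most $\tau$. Hence the positive and negative parts of $w-u$ each have mass
\[
\sum_i\max(w_i,u_i)-1\le\beta:=\eta+\tau\le1/7 .
\]
These parts are bounded entrywise by $w$ and by $u$, respectively. The new center $c'=\E X_w$ satisfies $c'-\mu=\sum_i(w_i-u_i)(x_i-c)$. Project onto the direction of $c'-\mu$ and apply H\"older's inequality to each part. This gives
\[
|c'-\mu|\le\beta^{1-1/2t}\big(\sos{X_w-c}+\sos{X_I-c}\big)\le\kappa(B+R),
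\]
where $\kappa=2.1\beta^{1-1/2t}\le2.1/\sqrt7<4/5$. The initial error is at most $3\rho\le156B/\alpha$, so after $N$ iterations
\[
|\hat\mu-\mu|\le\frac{\kappa B}{1-\kappa}+\kappa^N\,\frac{156B}{\alpha}\le6\kappa B\le13B\beta^{1-1/2t}.
\]
Finally, $\beta=\epsilon/\alpha+3\tau\le\epsilon/\alpha+(6/\Csep)^{2t}$. The algorithm solves $1+kN$ semidefinite programs of size $(nd)^{O(t)}$, which gives the running time. \qed

\begin{remark}\label{rem:const}
A factor exponential in $t$ is unavoidable in the separation term. On the line, place $\ell$ points at each of $\pm h$ and one point at $0$, where $h=(\ell+1)^{1/2t}$ is large. Whichever side receives the middle point, the hypotheses hold with $B=1$, $\epsilon=0$, $\alpha=\ell/(2\ell+1)\ge1/3$ and $\Csep=\frac32h\alpha^{1/t}$. The two correct answers differ by $h^{1-2t}\ge\frac19(3/2)^{2t-1}\Csep^{-(2t-1)}$, so any algorithm errs by at least half this amount on one of them.
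\end{remark}

\begin{thebibliography}{DKKPP22}
\small

\bibitem[AS94]{AS94} S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1 (1994), 75--86.

\bibitem[BGL14]{BGL14} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[BL97]{BL97} S.~Bobkov and M.~Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields} 107 (1997), 383--400.

\bibitem[BPT13]{BPT13} G.~Blekherman, P.~Parrilo and R.~Thomas, editors. \emph{Semidefinite Optimization and Convex Algebraic Geometry}. SIAM, 2013.

\bibitem[DHPT24]{DHPT24} I.~Diakonikolas, S.~B. Hopkins, A.~Pensia and S.~Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194, 2024.

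\bibitem[DKKPP22]{DKKPP22} I.~Diakonikolas, D.~M. Kane, S.~Karmalkar, A.~Pensia and T.~Pittas. List-decodable sparse mean estimation via difference-of-pairs filtering. arXiv:2206.05245, 2022.

\bibitem[DKS18]{DKS18} I.~Diakonikolas, D.~M. Kane and A.~Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. \emph{STOC}, 2018.

\bibitem[DM22]{DM22} A.~S. Dalalyan and A.~Minasyan. All-in-one robust estimator of the Gaussian mean. \emph{Ann. Statist.} 50 (2022). arXiv:2002.01432.

\bibitem[HL18]{HL18} S.~B. Hopkins and J.~Li. Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018.

\bibitem[JHW17]{JHW17} J.~Jiao, Y.~Han and T.~Weissman. Dependence measures bounding the exploration bias for general measurements. \emph{ISIT}, 2017. arXiv:1612.05845.

\bibitem[KS17]{KS17} P.~K. Kothari and J.~Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465, 2017.

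\bibitem[KSS18]{KSS18} P.~K. Kothari, J.~Steinhardt and D.~Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.

\bibitem[MVW17]{MVW17} D.~G. Mixon, S.~Villar and R.~Ward. Clustering subgaussian mixtures by semidefinite programming. \emph{Inf. Inference} 6 (2017). arXiv:1602.06612.

\bibitem[RY20]{RY20} P.~Raghavendra and M.~Yau. List decodable learning via sum of squares. \emph{SODA}, 2020. arXiv:1905.04660.

\bibitem[SCV18]{SCV18} J.~Steinhardt, M.~Charikar and G.~Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.

\bibitem[ST21]{ST21} D.~Steurer and S.~Tiegel. SoS degree reduction with applications to clustering and robust moment estimation. \emph{SODA}, 2021. arXiv:2101.01509.

\bibitem[Sto26]{Sto26} A.~Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105, 2026.

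\bibitem[Tro15]{Tro15} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8 (2015), 1--230.

\end{thebibliography}

\end{document}
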